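# A short proof of the generalized strong Fitzpatrick inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Elias and Martínez-Legaz bounded the Fitzpatrick function of a maximal monotone operator on a reflexive Banach space from below in terms of a twisted bigger conjugate function, assuming that one of the two functions is finite everywhere. We prove their theorem, with the optimal constant 1 as well as their constant 1/2, by separating a point from an open convex set and making two substitutions in the resulting inequality.

**Keywords:** Strong Fitzpatrick inequality; maximal monotone operators; twisted bigger conjugate functions; separation of convex sets

## 1 Introduction

This note gives a direct proof of the generalized strong Fitzpatrick inequality of Elias and Martínez-Legaz [6, Theorem 5]. One argument covers both of their finiteness conditions and their assertion on strict inequality. It uses two textbook facts: finite lower semicontinuous (lsc) convex functions on a Banach space are continuous, and an open convex set can be separated from a point outside it. It needs no duality theorem, no conjugate of the Fitzpatrick function and no analysis of equality cases. It also avoids the midpoint estimate that costs a factor 1/2 in [6].

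The original, quadratic inequality is due to Voisei and Zălinescu [13]. After related work of Carlier [4] and of Burachik and Martínez-Legaz [3], its optimal constant was obtained by Combettes and Mayrand [5] in reflexive spaces, and by Yang [14] for operators of type (NI). For general twisted bigger conjugate functions, the closest results besides [6] are the "pos–neg" theorems of Simons ([10, Theorem 19.16], [11, Theorems 4.3 and 4.6]); see also [8]. The constant 1 can be deduced from those theorems too, so our contribution is the shorter argument.

Section 2 fixes the notation and states the two facts. Section 3 contains the theorem, its proof and its consequences. In Section 4 we compare the proof with earlier ones and identify what it borrows from them.

## 2 Preliminaries

Throughout, $X$ is a reflexive real Banach space and $Z:=X\times X^*$. For $z=(x,x^*)$ and $u=(y,y^*)$ in $Z$, write

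$$c(z):=\langle x,x^*\rangle,\qquad z\cdot u:=\langle x,y^*\rangle+\langle y,x^*\rangle ,$$

so that

$$c(z\pm u)=c(z)\pm z\cdot u+c(u). \tag{1}$$

By reflexivity, every continuous linear functional on $Z$ has the form $u\mapsto z\cdot u$ with $z\in Z$.

An operator $T:X\rightrightarrows X^*$, with graph $\operatorname{gph}T\subset Z$, is maximal monotone when, for every $v\in Z$,

$$v\in\operatorname{gph}T\iff c(v-m)\ge 0\ \text{ for all } m\in\operatorname{gph}T. \tag{2}$$

In particular, its graph is nonempty. Its Fitzpatrick function [7] and its Haraux function are

$$F_T(v):=\sup_{m\in\operatorname{gph}T}\{v\cdot m-c(m)\},\qquad H_T(v):=F_T(v)-c(v)=-\inf_{m\in\operatorname{gph}T}c(v-m).$$

By (2), the last infimum is zero if $v\in\operatorname{gph}T$ and negative otherwise. Hence

$$H_T\ge 0\ \text{ on } Z,\qquad H_T=0\ \text{ on }\operatorname{gph}T. \tag{3}$$

Thus $F_T$ is proper. As a supremum of continuous affine functions, it is also lsc and convex.

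The following facts are the only external results used in the proof of the main theorem.

**Theorem 1** *Let $E$ be a real Banach space.*

*(a)* [9, Proposition 3.3] *Every lsc convex function $E\to\mathbb R$ is continuous.*

*(b)* [2, Lemma 1.3] *If $C\subset E$ is nonempty, open and convex, and $0\notin C$, then some continuous linear functional is strictly positive on $C$.*

## 3 Main result

A proper lsc convex function $g:Z\to\mathbb R\cup\{+\infty\}$ is a *twisted bigger conjugate function*, or *TBC-function* [10, Definition 19.14], if

$$-c(z)\le g(z)\le\sup_{b\in Z}\{-z\cdot b-g(b)\}\qquad\text{for all } z\in Z. \tag{4}$$

For $z=(x,x^*)$, the supremum is the quantity denoted by $g^*(-x^*,-x)$ in [6].

The case $\lambda=\frac12$ of the next statement is [6, Theorem 5].

**Theorem 2** *Let $X$ be reflexive, let $T:X\rightrightarrows X^*$ be maximal monotone and let $g$ be a TBC-function. Suppose that $F_T$ or $g$ is finite on all of $Z$. Then for every $p\in Z$ there is $w\in\operatorname{gph}T$ such that*

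$$g(w-p)\le F_T(p)-c(p). \tag{5}$$

*Consequently, for $0<\lambda\le1$,*

$$F_T(p)-c(p)\ \ge\ \lambda\inf_{m\in\operatorname{gph}T}g(m-p), \tag{6}$$

*and this inequality is strict if the infimum is not attained.*

**Proof.** Define the proper lsc convex function

$$h(a):=F_T(p+a)-p\cdot a-c(p)=H_T(p+a)+c(a).$$

By (3) and (4), $h\ge c\ge-g$. Therefore the convex set

$$C:=\{(a-b,\,r)\in Z\times\mathbb R\ :\ a,b\in Z,\ r>h(a)+g(b)\}$$

does not contain $(0,0)$. One of $h,g$ is finite everywhere, hence continuous by Theorem 1(a). So $C$ is open, because a small change in $a-b$ can be absorbed in the argument of that function. Taking $a=b$ in the domain of the other function shows that $(0,r_0)\in C$ for some $r_0>0$.

Theorem 1(b) and reflexivity give $(z,s)\in Z\times\mathbb R$ with $z\cdot u<sr$ for all $(u,r)\in C$. The point $(0,r_0)$ forces $s>0$, and we rescale so that $s=1$. Then $z\cdot a-z\cdot b-g(b)\le h(a)$ for all $a,b\in Z$. Taking the supremum over $b$ and using (4), we get

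$$g(z)\le h(a)-z\cdot a\qquad\text{for all } a\in Z. \tag{7}$$

Put $w:=p+z$. At $a=0$, inequality (7) is (5). At $a=m-p$ with $m\in\operatorname{gph}T$, we have $h(a)=c(a)$ by (3), so (1), (7) and (4) give

$$c(w-m)=c(z)-z\cdot a+h(a)\ \ge\ c(z)+g(z)\ \ge\ 0 .$$

Hence $w\in\operatorname{gph}T$ by (2).

Finally, (5) and (3) give $\lambda g(w-p)\le\lambda H_T(p)\le H_T(p)$. The infimum in (6) is at most $g(w-p)$, and is strictly smaller if it is not attained. ∎

**Example 3** The constant $\lambda=1$ cannot be increased (compare [14, Example 3.1]). Let $X=\mathbb R$, let $T$ be the identity and let $g(x,x^*)=\frac12\big(x^2+(x^*)^2\big)$, which satisfies (4). Then

$$H_T(x,x^*)=\max_{t\in\mathbb R}\,(x-t)(t-x^*)=\tfrac14(x-x^*)^2=\min_{t\in\mathbb R}g(t-x,t-x^*).$$

**Corollary 4** *Let $X$ be reflexive, let $T:X\rightrightarrows X^*$ be maximal monotone and let $f:X\to\mathbb R\cup\{+\infty\}$ be proper, lsc and convex, with Fenchel conjugate $f^*$. Suppose that $F_T$ is finite everywhere, or that both $f$ and $f^*$ are. Then, for all $(x,x^*)\in Z$,*

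$$F_T(x,x^*)-\langle x,x^*\rangle\ \ge\inf_{(y,y^*)\in\operatorname{gph}T}\{f(y-x)+f^*(x^*-y^*)\},$$

*and this inequality is strict if the infimum is not attained.*

**Proof.** The function $g(x,x^*):=f(x)+f^*(-x^*)$ satisfies (4), by the Fenchel–Young inequality and $f^{**}=f$. Apply Theorem 2 with $\lambda=1$. ∎

The choice $f=\frac12\|\cdot\|^2$ recovers the sharp quadratic inequality in reflexive spaces.

Theorem 2 also applies to the gap functions

$$G_T(x):=F_T(x,0),\qquad G_{T,g}(x):=\tfrac12\inf_{(y,y^*)\in\operatorname{gph}T}g(y-x,y^*).$$

Under its hypotheses, taking $p=(x,0)$ gives $G_T\ge2G_{T,g}$, in addition to the bound $G_T\ge G_{T,g}$ of [6, Proposition 9].

## 4 Comparison with earlier proofs

The shortest route to Theorem 2 that we know from the literature applies Simons' pos–neg theorem [11, Theorem 4.6] to $F_T$ and $g$. The point obtained is then inserted into the definition of $H_T$, as is done with resolvent points in [4, 5]. Written out, that route uses (3) and five further steps:

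1. The conjugate of $F_T$ majorizes $F_T$ [11, Lemma 3.8].
2. A computation of the conjugate of $h$ shows that $h$ inherits this property [11, Lemma 3.13].
3. A Fenchel duality theorem with dual attainment gives a point $z$ with $h(z)+g(z)\le0$.
4. Equality must then hold in both $h(z)\ge c(z)$ and $g(z)\ge-c(z)$, and the first equality places $p+z$ in the graph.
5. The second equality and the definition of $H_T$ yield (5).

The proof in [6] follows the same plan. It translates the operator in place of step 2, and uses an additional midpoint inequality [6, Theorem 1] in step 5.

In Section 3, step 3 is reduced to the separation that underlies it, and the other four steps give way to the two substitutions in (7). Both earlier routes must first place $w$ in the graph and prove the identity $g(w-p)=-c(w-p)$ before they can estimate $H_T(p)$. We do not use that identity. The estimate is (7) at the origin, and it is available before $w$ is known to lie in the graph.

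The ingredients that remain are not new, and the underlying mechanism is still convex separation. The separation step is the one in the classical proof of Fenchel duality (see [2, Theorem 1.12]). The idea of separating a Fitzpatrick function from a concave minorant comes from Simons and Zălinescu [12] and, in sandwich form, from Borwein [1]. The function $h$ is the translate used in [11, Lemma 3.13], and verifying (2) is the traditional way to exploit maximality.

A separation step is to be expected, because even the case $\lambda=\frac12$ contains a Lagrange multiplier theorem. Let $\operatorname{gph}T=V\times V^\perp$ for a closed subspace $V\subset X$, and take $g$ as in Corollary 4 with $f$ and $f^*$ finite. At $p=0$, inequality (6) and its strictness clause give $(v,v^*)\in V\times V^\perp$ with $f(v)+f^*(-v^*)\le0$. This says that $f(x)+\langle x,v^*\rangle\ge f(v)$ for all $x\in X$, so a closed hyperplane separates the epigraph of $f$ from $V\times\{f(v)\}$.
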